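\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[square,sort&compress,numbers]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Sc}{\mathrm{Sc}}
\newcommand{\wopt}{w^{\mathrm{OPT}}}
\newcommand{\pad}{\textup{\texttt{PadScore}}}
\newcommand{\lot}{\textup{\texttt{MaxLot}}}
\newcommand{\rem}[1]{\smallskip\noindent\textsc{Remark (#1).}}

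\title{Useful Data Is Its Own Evidence: Federated Learning with Unverifiable Contributions and Bounded Transfers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A federation learns from samples that its agents pay to collect, and the center cannot see how many of the reported samples are real. We ask how much accuracy this costs when the center has no test data, observes no valuations, and can move at most $B$ units of money to or from each agent. Suppose that $n$ agents can each draw up to $s$ samples from a common unknown distribution at marginal cost at most $c$, and that there are $e^H$ candidate models. For every bounded loss and every known prior, we give a budget-balanced mechanism with an exact truthful equilibrium. Its risk is within $\tilde O\big(\frac{c\sqrt s}{B}(1+\sqrt{H/n})\big)$ of the Bayes risk on the complete data of all but logarithmically many agents. If the second half of the federation lowers the Bayes risk by more than this amount, every agent contributes all $s$ samples. Thus a stake of $B^*=cs\max\{1,\sqrt{n/H}\}$, up to logarithmic factors, preserves the optimal learning rate. A stake of this order is also necessary, even for interactive mechanisms that learn the true distribution after training. Finally, when $n\gg H$ and the best model is revealed after training, a prior-free mechanism with stake $B^*$ attains the optimal rate in every equilibrium.
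\end{abstract}

\section{Introduction}
In federated learning (FL)~\citep{mcmahan}, each agent bears the cost of its own data and all agents share the resulting model. A subsidy per sample removes the temptation to free-ride, provided that samples can be counted. Usually they cannot. An agent that is paid for a thousand records can collect three hundred, fit a generative model to them, and synthesize the rest.

Doshi, Ghosh and Nath~\citep{doshi} ask whether full contribution and optimal learning are compatible when contributions are unverifiable. They show that transfers are powerless without some evidence of the data actually used. They then obtain such evidence by assumption: agents observe exact valuations that vary with the others' contributions, and the center can evaluate every valuation function. One missing sample then produces a detectable mismatch. They leave unknown valuations, verification, and agents' budget constraints to future work.

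In a statistical model these three issues are linked. The center sees only reports, and real and synthetic data differ only in distribution. Weak evidence can be magnified by large transfers, but the agents' budgets limit the magnification. This leads to the question:

\smallskip\noindent
{\em ``If the only evidence is the other agents' data and transfers are bounded, how well can a federation learn, and when will every agent contribute everything?''}

\smallskip\noindent
The obstacle is partial fabrication. It is easy to reward some data over none, but an agent's \emph{last} sample must also earn its cost, although the agent could imitate it from the earlier ones. We show that this can be arranged whenever the data are useful for learning, with no parametric or regularity assumption on the distribution.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|ccccc}
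\toprule
 & Setting & Misreports & Evidence & Stake & Eq.\\
\midrule
Doshi et al.~\citep{doshi} & known valuations & yes & exact valuations & -- & one\\
Cai et al.~\citep{cai} & regression & no & peers & -- & all\\
Chen et al.~\citep{czk} & normal mean & yes & peers & no money & one\\
Clinton et al.~\citep{clinton} & any prior & yes & peers & -- & one\\
\midrule
\pad{} (Thm.~\ref{thm:main}) & any prior, bounded loss & yes & peers & $\tilde O(B^*)$ & one\\
\lot{} (Thm.~\ref{thm:all}) & prior-free, $n\gg H$ & yes & $\wopt$ in hindsight & $B^*$ & all\\
Lower bound (Thm.~\ref{thm:lower}) & classification & yes & $\cD$ in hindsight & $\Omega(B^*)$ & all\\
\bottomrule
\end{tabular}
\caption{\textbf{Mechanisms for unverifiable contributions.} \textit{Misreports}: agents may falsify their reports. \textit{Stake}: transfer per agent needed for the optimal learning rate, where a dash means that this is not the object of study. \textit{Eq.}: the statement concerns one equilibrium or all of them.}
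\label{tab:comparison}
\end{table}

\subsection{Our contributions}
\begin{itemize}[leftmargin=10pt,itemsep=2pt]
\item \textbf{Useful data can be enforced by peers alone.} For every prior and every bounded loss, \pad{} is budget balanced and has an exact equilibrium with truthful reports, although agents may fabricate, alter or withhold data arbitrarily. Its risk is compared with the Bayes risk of the \emph{same instance} on almost all of the federation's data. Contribution is full unless the second half of the federation is nearly useless (Theorem~\ref{thm:main}).
\item \textbf{A bounded score that pays for every sample.} The main step is a martingale inequality (Lemma~\ref{lem:mart}). It converts the movement of a posterior in total variation into the marginal value of a batch under a bounded proper score. The conversion is linear, and it loses only a factor polylogarithmic in $H$ and $B/c$. Random padding then spreads this value over the individual samples.
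\item \textbf{The optimal stake.} A matching lower bound holds for all equilibria of all mechanisms, even if the true distribution is revealed before the transfers are made (Theorem~\ref{thm:lower}). This determines the minimax risk as a function of $n,s,H,c$ and $B$, up to logarithmic factors (Corollary~\ref{cor:minimax}). In particular, observing realized valuations improves the minimax risk by at most such factors.
\item \textbf{What hindsight does provide.} In large federations, observing the best model after training removes the need for a prior and eliminates all bad equilibria (Theorem~\ref{thm:all}).
\end{itemize}
Table~\ref{tab:comparison} places these results next to earlier ones. The appendix contains the complete proofs.

\subsection{Related work}
Contribution games for FL usually assume that sample counts are observed~\citep{blum,karimireddy,murhekar}. Doshi et al.~\citep{doshi} drop this assumption by using realized valuations in the manner of Mezzetti~\citep{mezzetti}.

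\paragraph{Peer prediction and data sharing.} We take from Miller, Resnick and Zeckhauser~\citep{mrz} the idea of scoring a posterior against peers and charging the score to a third agent. They induce effort by scaling the score up, and our concern is how large that scale must be. Cai et al.~\citep{cai} induce optimal effort in regression when reports are honest. Chen, Zhu and Kandasamy~\citep{czk} handle both hidden sample sizes and fabrication for normal means, without money. Logarithmic scores elicit datasets that agents already hold~\citep{csz,sim}, and correlated agreement has been applied to FL with binary effort~\citep{witt}. Ananthakrishnan et al.~\citep{anan} study contracts for data collection when the principal owns test data.

Closest to Theorem~\ref{thm:main} is the work of Clinton et al.~\citep{clinton}. For any nondegenerate prior they give a bounded truthful score that strictly improves with each sample. The size of the improvement depends on the prior and on chosen feature maps. We bound the improvement of our score from below by the usefulness of the data for the learning task, and this yields a risk guarantee with a nearly optimal stake.

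\paragraph{Sample amplification.} Le Cam~\citep{lecam} and Axelrod et al.~\citep{agsv,aghsv} study when a sample can be enlarged undetectably, and Bansal et al.~\citep{bansal} use the progress of a learner to rule this out. There the verifier knows the distribution, and the relevant learner uses about as many samples as the forger. Here the verifier has only finitely many peers, and progress at $ns$ samples must rule out forgery at $s$ samples.

\paragraph{Tools.} We use the correspondence between convex functions and proper scores~\citep{savage}, and in one boundary case a V-shaped score as in~\citep{li}. The lower bound combines Assouad's method~\citep{tsybakov} with the familiar principle that incentives are limited by the detectability of a deviation (see, e.g.,~\citep{sugaya}). \lot{} uses regularized maximal lotteries~\citep{fishburn,munos}, payments settled in hindsight~\citep{abernethy}, stability as a limit on manipulation~\citep{mcsherry}, and a smoothness argument~\citep{roughgarden}.

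\section{Preliminaries}
A \emph{learning problem} consists of a finite data space $\cZ$, a finite model class $\cW$ with $H:=\ln|\cW|>0$, a loss $\ell:\cW\times\cZ\to[0,1]$, and a prior $\pi$ over distributions on $\cZ$. No bound depends on $|\cZ|$. Nature draws $\cD\sim\pi$, which nobody observes. Write
\[
L(w):=\E_{z\sim\cD}\,\ell(w,z),\qquad \Delta(w):=L(w)-L(\wopt),
\]
where $\wopt$ is a minimizer of $L$, with ties broken in a fixed order. The \emph{risk} of a random model $\bar w$ is $\E\Delta(\bar w)$.

The \emph{Bayes rule} $h$ maps a sequence of samples to a model of least posterior expected loss. Let $\cR(K)$ be its risk on $K$ samples. No learner with $K$ samples has smaller risk, and $\cR$ is non-increasing. Comparison with empirical risk minimization, together with Hoeffding's maximal inequality, gives
\begin{equation}\label{eq:erm}
\cR(K)\leqslant\sqrt{H/(2K)}.
\end{equation}

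Each agent $i\in N=\{1,\dots,n\}$ privately chooses a \emph{contribution} $s_i\in\{0,\dots,s\}$ and receives $s_i$ independent samples from $\cD$. It then sends a report, which may be any randomized function of them. A mechanism maps the reports to one model $\bar w$ and to transfers $p_i$. As in~\citep{doshi}, utility is valuation minus cost plus transfer:
\[
u_i=V_i\big(1-L(\bar w)\big)-c_i(s_i)+p_i .
\]
Here $V_i\geqslant0$, $c_i(0)=0$, and $0\leqslant c_i(a+1)-c_i(a)\leqslant c$ for a constant $c>0$. Our mechanisms do not use $V_i$ or $c_i$.

\begin{definition}[Equilibrium]
A strategy is a contribution together with a reporting rule. An \emph{equilibrium} is a Nash equilibrium in expected utility. It is \emph{truthful} if every agent reports exactly the samples it drew.
\end{definition}

\begin{definition}[Stake and budget balance]
A mechanism has \emph{stake} $B$ if $|p_i|\leqslant B$ always holds for all $i$. It is \emph{budget balanced} if $\sum_ip_i=0$ always holds.
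\end{definition}

The critical stake will be
\[
B^*:=cs\max\{1,\sqrt{n/H}\}.
\]

\section{Learning with peers as the only evidence}\label{sec:main}
Let $B\geqslant c$ and define
\[
\xi:=\frac cB,\qquad \Lambda:=\Big\lceil\log_2\frac{4(H+1)}{\xi}\Big\rceil,\qquad m:=n-\Lambda-3,\qquad k:=\lfloor m/2\rfloor,
\]
\[
\tau(j):=800\,\Lambda^2\,\xi\,\sqrt{j\,(\Lambda+H/n)} .
\]
We assume $n\geqslant4\Lambda$. Since $\Lambda\geqslant3$, this gives $m\geqslant n/2$ and $k\geqslant\max\{\Lambda,n/5\}$. The notation $\tilde O$ hides powers of $\Lambda$. The constants are not optimized.

\begin{theorem}[\pad{}: truthfulness, learning, and full contribution]\label{thm:main}
Suppose $B\geqslant c$ and $n\geqslant4\Lambda$. For every learning problem, \pad{} (Algorithm~\ref{alg:pad}) is budget balanced and has stake $B$. For all valuations and costs as above, it has a truthful equilibrium in pure strategies with the following properties.
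\begin{enumerate}[leftmargin=15pt,itemsep=0pt]
\item \textnormal{(Learning.)} $\E\Delta(\bar w)\leqslant\cR(ms)+6\tau(s)$.
\item \textnormal{(Full contribution.)} If $\cR(ks)-\cR(ms)>\tau(s)$, then every agent contributes $s$ samples, and $\E\Delta(\bar w)=\cR(ns)$.
\end{enumerate}
\end{theorem}

In terms of the critical stake, Part~1 reads
\[
\E\Delta(\bar w)\leqslant\cR\big((n-\Lambda-3)s\big)+O\Big(\Lambda^{5/2}\,\frac{B^*}{B}\Big)\sqrt{\frac H{ns}} .
\]
We first construct the mechanism and then state the three lemmas behind the theorem.

\paragraph{The level.} Consider the \emph{levels} $j_0=s$ and $j_{t+1}=\lceil j_t/2\rceil$, ending at $1$. A level $j\geqslant2$ is \emph{useful} if $\cR(kj)-\cR(mj)>\tau(j)$. Level $1$ is useful if $\cR(0)-\cR(m)>2\xi$. Let $j^*$ be the largest useful level, or $0$ if there is none. The mechanism makes each of an agent's first $j^*$ samples strictly profitable.

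\paragraph{The target.} Fix a level $j\geqslant2$, and call $j$ independent samples from $\cD$ a \emph{batch}. Let $Y_1,\dots,Y_m$ and $X_1,\dots,X_{\Lambda+1}$ be batches, independent given $\cD$. Agents are paid for predicting the model $W$ that their peers would learn. Define
\[
W:=h(Y_1,\dots,Y_m),\qquad \cF_r:=(Y_1,\dots,Y_{k-\Lambda},X_1,\dots,X_r),\qquad \mu_r:=\Law(W\mid\cF_r).
\]
The \emph{evidence} at level $j$ is $\mathcal E:=\E\,\TV(\mu_{\Lambda+1},\mu_\Lambda)$. It measures how far one more batch moves the prediction once $k$ batches are known.

\paragraph{The score.} For a distribution $\mu$ on $\cW$, write $\mu^+(w):=\mu(w)+1/|\cW|$. Let $\psi(t):=\operatorname{sign}(t)\ln(1+|t|/\xi)$, and define
\begin{equation}\label{eq:score}
\Psi_\mu(\nu):=\sum_{w\in\cW}\int_{\mu^+(w)}^{\nu^+(w)}\psi\Big(\ln\frac u{\mu^+(w)}\Big)\,du,\qquad
\Sc_\mu(\nu,w):=\frac{\Psi_\mu(\nu)+\langle\nabla\Psi_\mu(\nu),\mathbf 1_w-\nu\rangle}{4\Lambda},
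\end{equation}
where $\mathbf 1_w$ is the point mass at $w$. The function $\Psi_\mu$ is convex. Its curvature is spread over all scales of the log-ratio between the forecast $\nu$ and the reference $\mu$, so one score serves both very weak and very strong information. For $2\leqslant r\leqslant\Lambda+1$, let
\[
g_r:=\E\big[\Psi_{\mu_{r-2}}(\mu_r)-\Psi_{\mu_{r-2}}(\mu_{r-1})\big].
\]
This is the value of a \emph{second} batch beyond the reference, to a forecaster that already holds a first.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{\pad{}}\label{alg:pad}
\KwIn{The learning problem, and $n,s,c,B$}
\textbf{Center} sets $j=j^*$ and, if $j\geqslant2$, picks $r\in\{2,\dots,\Lambda+1\}$ maximizing $g_r$\;
Each \textbf{agent} $i$ reports a sequence $\hat D_i$ of at most $s$ points\;
\ForEach{$i\in N$, with indices modulo $n$}{
 Form $n-2$ batches from the first $j$ points of each agent other than $i$ and $i+1$\;
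 \lIf{$j=0$ or one of these agents reported fewer than $j$ points}{$S_i=0$}
 \Else{
  Use $m$ batches as $Y_1,\dots,Y_m$ and set $W=h(Y_1,\dots,Y_m)$\;
  \eIf{$j\geqslant2$}{
   Use $r-2$ further batches as $X_1,\dots,X_{r-2}$, and set two more aside\;
   Draw $t$ uniformly from $\{0,\dots,2j-1\}$, and let the padding $P$ be the first $t$ points set aside\;
   $S_i=\Sc_\mu(\nu,W)$, where $\mu=\Law(W\mid\cF_{r-2})$ and $\nu=\Law(W\mid\cF_{r-2},P,\hat D_i)$\;
  }{
   $S_i=\frac12(\mathbf 1[W\in A]-\mu(A))$, where $\mu=\Law(W)$, $\nu=\Law(W\mid\hat D_i)$, $A=\{w:\nu(w)>\mu(w)\}$\;
  }
 }
}
\Return $\bar w=h(\hat D_1,\dots,\hat D_n)$ and the transfers $p_i=B(S_i-S_{i-1})$\;
\end{algorithm}

In Algorithm~\ref{alg:pad}, posteriors are computed as if all reported points were real. On sequences of probability zero, the posteriors and $h$ take arbitrary fixed values.

\begin{lemma}[Useful data leave evidence]\label{lem:evidence}
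At every level $j\geqslant2$,
\[
\cR(kj)-\cR(mj)\leqslant2\,\mathcal E\sqrt{5(\Lambda+H/n)/j}+2\xi .
\]
\end{lemma}

\begin{lemma}[Evidence has marginal value]\label{lem:mart}
At every level $j\geqslant2$, we have $\sum_{r=2}^{\Lambda+1}g_r\geqslant(\mathcal E-2\xi)/21$.
\end{lemma}

\begin{lemma}[Every sample is paid for]\label{lem:pad}
The scores always satisfy $|S_i|\leqslant\frac12$. Suppose that the agents other than $i$ have fixed contributions of at least $j^*$ and report truthfully. Let $\sigma(a)$ be the expectation of $S_i$ when agent $i$ draws $a$ samples and reports them truthfully. Then no reporting rule obtains more than $\sigma(a)$ from $a$ samples, and $\sigma(a+1)-\sigma(a)>\xi$ for $0\leqslant a<j^*$.
\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
If $W$ is better than anything that can be learned from $k$ batches, then a fresh batch can tell $W$ apart from a draw from $\mu_\Lambda$. This gives Lemma~\ref{lem:evidence}. The score rewards a move of the log-posterior unless the preceding move was more than twice as large. Moves have size at most $H+1$, so they cannot halve $\Lambda$ times in a row and remain above $\xi$. This gives Lemma~\ref{lem:mart}. Random padding makes the value of each sample an average over a window that contains the whole second batch, which gives Lemma~\ref{lem:pad}. Every level above $j^*$ is not useful, so passing it raises the Bayes risk by at most $\tau(j)$, and these losses decrease geometrically. The complete proof is in Appendix~\ref{app:main}.
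\end{proof}

\rem{Participation} Under full contribution all scores have the same law, so each expected transfer is zero. Agent $i$ then prefers the federation to training alone exactly when $V_i\cR(ns)+c_i(s)\leqslant\min_a\{V_i\cR(a)+c_i(a)\}$.

\smallskip
The benchmark $\cR(ms)$ in Part~1 cannot be replaced by $\cR(ns)$.

\begin{example}[Some data must be left for checking]
Let $\cW$ be the polynomials of degree less than $ns$ over a field of size $Q=\Theta((ns)^{10})$, with the zero-one prediction loss. A sample is $(x,f(x))$ for uniform $x$, where $f$ is uniform in $\cW$. Take $V_i=0$, $c_i(a)=ca$ and $B=c(ns)^3$. With probability at least $1-\delta$, where $\delta=(ns)^2/Q$, the $ns$ available samples have distinct arguments. They then determine $f$, so $\cR(ns)\leqslant\delta$. But their values are then also independent and uniform. Substituting uniform points for an agent's samples therefore changes the law of the reports by at most $2\delta$ in total variation. Hence $c\,\E s_i\leqslant4B\delta$ in every equilibrium of every mechanism with stake $B$ that sees only reports. For fixed $s$ and $n\to\infty$, the risk tends to $1$, whereas $\cR(ns)+6\tau(s)\to0$.
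\end{example}

\rem{Scope and limitations} Theorem~\ref{thm:main} is information-theoretic. The center knows the prior, receives the samples themselves, and computes posteriors. The agents share one distribution, and each fixes its contribution before seeing its samples. Uninformative equilibria may coexist with the truthful one. Section~\ref{sec:all} removes several of these restrictions by using hindsight.

\section{The optimal stake}\label{sec:lower}
The lower bound allows a much stronger center. It may know the prior, interact with the agents for any finite number of rounds, and observe $\cD$ itself after fixing $\bar w$ and before making transfers. The bound holds whether or not agents can draw their samples adaptively. Define the \emph{effective contribution}
\[
\bar s:=\min\Big\{s,\ \frac Bc,\ \frac Bc\sqrt{\frac Hn},\ \frac{B^2}{c^2}\cdot\frac Hn\Big\}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
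Let $n,s,d\geqslant1$ be integers, $H=d\ln2$, $c_i(a)=ca$ and $V_i\leqslant B$.
\begin{enumerate}[leftmargin=15pt,itemsep=0pt]
\item \textnormal{(Bounded transfers.)} There is a learning problem with $|\cW|=2^d$ on which every equilibrium of every mechanism with stake $B$, budget balanced or not, has risk at least $\frac1{20}\min\{1,\sqrt{H/(n\bar s)}\}$.
\item \textnormal{(Bounded losses only.)} Let $C\geqslant1$ and $\epsilon:=C\sqrt{H/(ns)}\leqslant\frac1{25}$. There is a learning problem with $|\cW|=2^d$ for which the following holds. If a mechanism always satisfies $p_i\geqslant-B$ and $\sum_ip_i\leqslant0$, and has an equilibrium of risk at most $\epsilon$, then $B=\Omega\big(C^{-4}B^*/\sqrt{\ln(n+1)}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The task is to learn the signs of $d$ slightly biased coins. An agent can run its equilibrium strategy on fair coins, which are free. This changes the law of the play very little, so the agent cannot be spending much in equilibrium. Assouad's method turns the resulting bound on the expected sample size into a bound on the risk. The complete proof is in Appendix~\ref{app:lower}.
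\end{proof}

\begin{corollary}[Minimax risk]\label{cor:minimax}
Suppose $B\geqslant c$ and $n\geqslant4\Lambda$. Every learning problem has a budget-balanced mechanism with stake $B$ that sees only reports and has a truthful equilibrium of risk $O(\Lambda^{5/2})\min\{1,\sqrt{H/(n\bar s)}\}$. By Theorem~\ref{thm:lower}, this is optimal in the worst case up to the factor $O(\Lambda^{5/2})$.
\end{corollary}

\rem{Interpretation} With verifiable data the minimax risk is of order $\sqrt{H/(ns)}$, so unverifiability replaces $s$ by $\bar s$. While $n\leqslant H$, a stake comparable to an agent's own cost $cs$ is enough, up to logarithms. Beyond that point the stake must grow like $\sqrt n$. If it stays fixed, the rate in $n$ slows from $n^{-1/2}$ to $n^{-1/4}$, and the risk finally stalls at about $c/B$.

\section{Learning in every equilibrium with hindsight}\label{sec:all}
Suppose now that the center observes $\wopt$ after $\bar w$ has been deployed, as it would if the realized valuations of the models became known. The mechanism \lot{} uses neither the prior nor the costs. Let $n\geqslant2$ and $\eta:=\sqrt{H/(6n)}$.
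\begin{enumerate}[leftmargin=15pt,itemsep=0pt]
\item Agent $i$ reports an antisymmetric matrix $M_i\in\{-1,0,1\}^{\cW\times\cW}$. The entry $M_i(w,w')=1$ is a claim that $w$ is better than $w'$.
\item With $M=\sum_iM_i$, the center draws $\bar w$ from the unique distribution $q$ with $q(w)\propto\exp\big(\eta\,(Mq)(w)\big)$.
\item With $S_i=M_i(\wopt,\bar w)$, it pays $p_i=\frac B2\big(S_i-\frac1{n-1}\sum_{i'\neq i}S_{i'}\big)$.
\end{enumerate}
The last step is the linear transfer of~\citep{doshi}, with a settled bet in place of the reported contribution. It is budget balanced and has stake $B$. The game is finite, so equilibria exist.

\begin{theorem}[\lot{}: every equilibrium learns]\label{thm:all}
Suppose $V_i\leqslant B$ for all $i$. For every learning problem, every equilibrium of \lot{}, and every $j\in\{1,\dots,s\}$,
\[
\E\min\{1,\sqrt j\,\Delta(\bar w)\}\leqslant10\sqrt{H/n}+4cj/B .
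\]
In particular, if $B\geqslant B^*$ and $n\geqslant140^2H$, then $\Delta(\bar w)\leqslant140\sqrt{H/(ns)}$ with probability at least $0.9$.
\end{theorem}

\begin{proof}[Proof sketch]
For any reports, the expected scores sum to at most $H/\eta$. If $\bar w$ is poor, an agent can earn a large score by drawing $j$ samples and comparing models honestly. This deviation moves $q$ by at most $\eta$, so it barely affects the rest of the agent's payoff. The complete proof is in Appendix~\ref{app:all}.
\end{proof}

\rem{Robustness} The proof uses one fixed deviation. It therefore also covers coarse correlated equilibria, adaptive sampling, and arbitrary valuations with values in $[0,B]$. If agents have different distributions and $L$ is the average of their losses, the case $j=1$ of the same proof gives $\E\Delta(\bar w)\leqslant5\sqrt{H/n}+2c/B$.

\section{Conclusions and future work}
For agents that sample a common distribution, the evidence needed to reward contributions does not have to be assumed. Whenever the federation's data improve the model, the agents' reports supply that evidence, and bounded budget-balanced transfers turn it into truthful contribution. The stake that preserves the optimal rate is $cs\max\{1,\sqrt{n/H}\}$, up to logarithmic factors. It remains open whether Theorem~\ref{thm:main} extends to heterogeneous distributions and to agents that stop sampling adaptively, whether its logarithmic factors can be removed, and whether gradient messages can replace the samples.

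\appendix
\section{Proofs for Section~\ref{sec:main}}\label{app:main}
We use throughout that $\xi\leqslant1$ and $2^\Lambda\xi\geqslant4(H+1)$. For any distributions $\mu,\nu$ on $\cW$ and any $w$,
\begin{equation}\label{eq:ratio}
\big|\ln(\nu^+(w)/\mu^+(w))\big|\leqslant\ln(|\cW|+1)\leqslant H+1 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:evidence}}
Let $\rho:=\sqrt{5(\Lambda+H/n)/j}$. Draw $W'$ from $\mu_\Lambda$, independently of everything else given $\cF_\Lambda$. Let $\hat L_X$ and $\hat L_\cF$ be the empirical losses on $X_{\Lambda+1}$ and on the $kj$ samples of $\cF_\Lambda$. Set
\[
T(w):=\hat L_X(w)-\hat L_\cF(w)\in[-1,1].
\]

\emph{Step 1: the means of $T$ differ.} The model $W'$ is the output of a randomized learner on $kj$ samples, so its risk is at least $\cR(kj)$. The risk of $W$ is $\cR(mj)$. The pairs $(\cF_\Lambda,W)$ and $(\cF_\Lambda,W')$ have the same law, so $\E\hat L_\cF(W)=\E\hat L_\cF(W')$. Given $\cD$, the batch $X_{\Lambda+1}$ is independent of $(W,W')$. Therefore
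\[
\E T(W')-\E T(W)=\E L(W')-\E L(W)\geqslant\cR(kj)-\cR(mj).
\]

\emph{Step 2: $T$ is small.} Condition on $\cD$, and let $\tilde W$ be either $W$ or $W'$. By Hoeffding's inequality, with a union bound for the first event, each of
\[
\max_w|\hat L_\cF(w)-L(w)|>\sqrt{\frac{H+\Lambda}{2kj}},\qquad |\hat L_X(\tilde W)-L(\tilde W)|>\sqrt{\frac\Lambda{2j}}
\]
has probability at most $2e^{-\Lambda}$. Since $k\geqslant\max\{\Lambda,n/5\}$, the two thresholds sum to at most $\sqrt{(\Lambda+1+5H/n)/j}\leqslant\rho$. Hence $\Pr(|T(\tilde W)|>\rho)\leqslant4e^{-\Lambda}\leqslant\xi$. Let $\bar T$ be $T$ clipped to $[-\rho,\rho]$. Then $|\E T(\tilde W)-\E\bar T(\tilde W)|\leqslant\xi$.

\emph{Step 3: comparison.} The function $\bar T$ is determined by $\cF_{\Lambda+1}$. Given $\cF_{\Lambda+1}$, the laws of $W'$ and $W$ are $\mu_\Lambda$ and $\mu_{\Lambda+1}$. Thus
\[
\E\bar T(W')-\E\bar T(W)=\E\langle\mu_\Lambda-\mu_{\Lambda+1},\bar T\rangle\leqslant2\rho\,\mathcal E .
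\]
Together with Steps~1 and~2, this proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:mart}}
For each $w$, the sequence $x_r:=\mu_r^+(w)$ is a positive martingale with respect to $(\cF_r)$, and $\sum_wx_r=2$. We suppress $w$ in the notation. Let $b_r:=|\ln(x_r/x_{r-1})|$, so that $b_r\leqslant H+1$ by \eqref{eq:ratio}. Call an index $r\in\{2,\dots,\Lambda+1\}$ \emph{active} if $b_r\geqslant\max\{\xi,b_{r-1}/2\}$, and put
\[
a_r:=\min\{1,b_r\}\cdot\mathbf 1[r\text{ is active}].
\]
Note that $a_r$ is determined by $\cF_r$.

\emph{Step 1: active moves account for the evidence.} We claim that, on every path,
\begin{equation}\label{eq:path}
\min\{1,b_{\Lambda+1}\}\leqslant\xi+\sum_{r=2}^{\Lambda+1}a_r .
\end{equation}
This is clear if $b_{\Lambda+1}<\xi$. Otherwise, go backwards from $\Lambda+1$. Whenever $b_r\geqslant\xi$ and $r$ is not active, we have $b_{r-1}>2b_r$. If no index were active, then $b_1>2^\Lambda\xi>H+1$, which is impossible. The largest active index $r$ has $b_r\geqslant b_{\Lambda+1}$, and this proves \eqref{eq:path}.

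Next, $(x_r-x_{r-1})_+\leqslant x_r(1-e^{-b_r})\leqslant x_r\min\{1,b_r\}$. Multiply \eqref{eq:path} by $x_{\Lambda+1}$, sum over $w$, and use the martingale identity $\E[x_{\Lambda+1}a_r]=\E[x_ra_r]$. This gives
\begin{equation}\label{eq:active}
\mathcal E=\E\sum_w(x_{\Lambda+1}-x_\Lambda)_+\leqslant2\xi+\sum_{r=2}^{\Lambda+1}\E\sum_wx_ra_r .
\end{equation}

\emph{Step 2: active moves are rewarded.} Let $y:=\ln(x_{r-1}/x_{r-2})$, so that $|y|=b_{r-1}$. Since $\E[\psi(y)(x_r-x_{r-1})]=0$, we can write
\[
g_r=\E\sum_wI_r,\qquad I_r:=\int_{x_{r-1}}^{x_r}\Big[\psi\Big(y+\ln\frac u{x_{r-1}}\Big)-\psi(y)\Big]du .
\]
As $\psi$ is increasing, $I_r$ equals the integral of the absolute value of the bracket over the interval between $x_{r-1}$ and $x_r$. In particular, $I_r\geqslant0$.

Suppose that $r$ is active, and keep only the points $u$ between $\sqrt{x_{r-1}x_r}$ and $x_r$. In either direction of the move, this interval has length at least
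\[
x_r(1-e^{-b_r/2})\geqslant\tfrac13\,x_r\min\{1,b_r\}.
\]
On it, $|\ln(u/x_{r-1})|\geqslant b_r/2$. Since $\psi'(t)=1/(\xi+|t|)$, the bracket has absolute value at least
\[
\frac{b_r/2}{\xi+b_{r-1}+b_r/2}\geqslant\frac{b_r/2}{b_r+2b_r+b_r/2}=\frac17 .
\]
Hence $I_r\geqslant x_ra_r/21$, whether or not $r$ is active. Substituting this into \eqref{eq:active} gives $\mathcal E\leqslant2\xi+21\sum_rg_r$. \qed

\subsection{Proof of Lemma~\ref{lem:pad}}
Write $j=j^*$. If $j=0$, all scores vanish and there is nothing to prove.

\paragraph{The case $j=1$.} Clearly $|S_i|\leqslant\frac12$. Let $\nu^\circ$ be the law of $W$ given agent $i$'s real samples. Any report has conditional expected score $\frac12(\nu^\circ(A)-\mu(A))\leqslant\frac12\TV(\nu^\circ,\mu)$, with equality for the truthful report. In particular, $\sigma(0)=0$. Let $z$ be one sample, and let $W'\sim\mu$ be independent of everything else. Since $\ell\in[0,1]$ and level $1$ is useful,
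\[
2\sigma(1)=\E\,\TV(\Law(W\mid z),\mu)\geqslant\E\ell(W',z)-\E\ell(W,z)\geqslant\cR(0)-\cR(m)>2\xi .
\]

\paragraph{The case $j\geqslant2$.}
\emph{Step 1: the score is bounded.} By \eqref{eq:ratio}, every partial derivative of $\Psi_\mu$ has absolute value at most $\ln(1+(H+1)/\xi)\leqslant\Lambda$. The function $\Psi_\mu$ is convex and non-negative, and it vanishes at $\mu$. Hence $0\leqslant\Psi_\mu(\nu)\leqslant\langle\nabla\Psi_\mu(\nu),\nu-\mu\rangle$. The numerator in \eqref{eq:score} therefore lies between $\langle\nabla\Psi_\mu(\nu),\mathbf 1_w-\nu\rangle\geqslant-2\Lambda$ and $\langle\nabla\Psi_\mu(\nu),\mathbf 1_w-\mu\rangle\leqslant2\Lambda$.

\emph{Step 2: the score is proper.} Condition on $\cF_{r-2}$, the padding, and agent $i$'s real samples and private randomness. These determine $\mu$ and the forecast $\nu$ computed from the report. Let $\nu^\circ$ be the true conditional law of $W$. By convexity, the conditional expected score is
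\[
\frac{\Psi_\mu(\nu)+\langle\nabla\Psi_\mu(\nu),\nu^\circ-\nu\rangle}{4\Lambda}\leqslant\frac{\Psi_\mu(\nu^\circ)}{4\Lambda}.
\]
The truthful report has $\nu=\nu^\circ$ and attains this bound.

\emph{Step 3: a second batch is valuable.} If $\mathcal E\leqslant170\Lambda^2j\xi$, then Lemma~\ref{lem:evidence} gives $\cR(kj)-\cR(mj)\leqslant\tau(j)$, because $340\sqrt5+2<800$. Since $j$ is useful, we conclude that $\mathcal E>170\Lambda^2j\xi$. By Lemma~\ref{lem:mart} and the choice of $r$,
\[
g_r\geqslant\frac{\mathcal E-2\xi}{21\Lambda}>8\Lambda j\xi .
\]

\emph{Step 4: padding.} Let $U(a):=\E\,\Psi_{\mu_{r-2}}(\nu_a)$, where $\nu_a$ is the law of $W$ given $\cF_{r-2}$ and $a$ fresh samples. By Jensen's inequality, $U$ is non-decreasing. The batches $X_{r-1}$ and $X_r$ consist of fresh samples, so $U(2j)-U(j)=g_r$. The padding and agent $i$'s samples are also fresh, so Step~2 gives
\[
\sigma(a)=\frac1{4\Lambda}\cdot\frac1{2j}\sum_{t=0}^{2j-1}U(a+t).
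\]
For $0\leqslant a<j$, the difference of consecutive values telescopes:
\[
\sigma(a+1)-\sigma(a)=\frac{U(a+2j)-U(a)}{8\Lambda j}\geqslant\frac{U(2j)-U(j)}{8\Lambda j}=\frac{g_r}{8\Lambda j}>\xi .
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
For use in Corollary~\ref{cor:minimax}, we allow the levels to start at any $j_0\in\{1,\dots,s\}$. The theorem is the case $j_0=s$.

\paragraph{Budget.} The transfers $p_i=B(S_i-S_{i-1})$ sum to zero, and $|p_i|\leqslant B$ by Lemma~\ref{lem:pad}.

\paragraph{Equilibrium.} The score $S_{i-1}$ does not use agent $i$'s report. Consider first the restricted game in which each agent chooses $s_i\in\{j^*,\dots,s\}$ and reports truthfully. The score $S_i$ uses only the first $j^*$ points of each peer, so $\sigma$ does not depend on the peers' choices. Up to terms that do not depend on $s_i$, agent $i$'s expected utility is
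\[
-V_i\,\cR\Big(\sum_{i'}s_{i'}\Big)+f_i(s_i),\qquad f_i(a):=B\sigma(a)-c_i(a).
\]
Let each agent with $V_i=0$ maximize $f_i$. Given these choices, let the remaining contributions jointly maximize $-\cR(\sum_{i'}s_{i'})+\sum_{i:V_i>0}f_i(s_i)/V_i$. The result is a pure equilibrium of the restricted game.

Now let agent $i$ deviate to any contribution $a$ and any reporting rule. The model is then the output of some learner on $a+\sum_{i'\neq i}s_{i'}$ samples. Its risk is at least the Bayes risk for that sample size, which truthful reporting attains. By Lemma~\ref{lem:pad}, truthful reporting also maximizes $\E S_i$. So we may assume that the deviation is truthful. If $a<j^*$, one more sample raises the expected transfer by more than $B\xi=c$, raises the cost by at most $c$, and does not raise the risk. So we may also assume that $a\geqslant j^*$. The deviation then belongs to the restricted game, where it is not profitable.

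\paragraph{Part 1.} The equilibrium risk is $\cR(\sum_is_i)\leqslant\cR(mj^*)$. If a level $j_t\geqslant2$ is not useful, then, since $mj_{t+1}\geqslant kj_t$,
\[
\cR(mj_{t+1})\leqslant\cR(kj_t)\leqslant\cR(mj_t)+\tau(j_t).
\]
If level $1$ is not useful, then $\cR(0)\leqslant\cR(m)+2\xi$. Add these inequalities over all levels above $j^*$. Since $j_{t+1}\leqslant\frac23j_t$ whenever $j_t\geqslant2$,
\begin{equation}\label{eq:general}
\cR(mj^*)\leqslant\cR(mj_0)+\frac{\tau(j_0)}{1-\sqrt{2/3}}+2\xi\leqslant\cR(mj_0)+6\tau(j_0).
\end{equation}

\paragraph{Part 2.} For $s\geqslant2$, the hypothesis says that level $s$ is useful. For $s=1$, it gives $\cR(0)-\cR(m)\geqslant\cR(k)-\cR(m)>\tau(1)>2\xi$, so level $1$ is useful. In both cases $j^*=s$, and every agent contributes $s$ samples. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}
\subsection{Proof of Theorem~\ref{thm:lower}}
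Let $\cW=\{\pm1\}^d$, $\cZ=\{1,\dots,d\}\times\{\pm1\}$ and $\ell(w,(x,y))=\mathbf 1[w_x\neq y]$. For $0<\gamma\leqslant\frac15$, let
\[
\cD_\theta(x,y)=\frac{1+\gamma\theta_xy}{2d},\qquad\theta\text{ uniform in }\{\pm1\}^d,
\]
and let $\cD_0$ be uniform on $\cZ$. Then $\Delta(w)=\frac\gamma d\,|\{x:w_x\neq\theta_x\}|$. Fix a mechanism and an equilibrium, and let $K:=\sum_is_i$.

\emph{Step 1: few samples give large risk.} If $\theta'$ differs from $\theta$ only at $x$, then $\KL(\cD_\theta\|\cD_{\theta'})=\frac\gamma d\ln\frac{1+\gamma}{1-\gamma}\leqslant3\gamma^2/d$. Until $\bar w$ is fixed, the play depends on $\theta$ only through the samples drawn. By the chain rule, the divergence between its laws under $\theta$ and $\theta'$ is at most $3\gamma^2\E_\theta K/d$. Pinsker's inequality gives
\[
\Pr\nolimits_\theta(\bar w_x\neq\theta_x)+\Pr\nolimits_{\theta'}(\bar w_x\neq\theta'_x)\geqslant1-\sqrt{3\gamma^2\E_\theta K/(2d)} .
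\]
Average over $\theta$ and $x$, and use Jensen's inequality and $H\leqslant d$. We obtain
\begin{equation}\label{eq:assouad}
\E K\leqslant\frac H{6\gamma^2}\quad\Longrightarrow\quad\E\Delta(\bar w)\geqslant\frac\gamma4 .
\end{equation}

\emph{Step 2: the forger.} Let agent $i$ run its equilibrium strategy, but replace every draw from $\cD_\theta$ by a point that it generates from $\cD_0$ at no cost. Let $\mathbb P$ and $\mathbb P_i$ be the laws of the whole play in equilibrium and under this deviation. The play includes $\theta$, the points fed to the strategies, the model and the transfers. Put $G_i:=V_i(1-L(\bar w))+p_i+B\geqslant0$. The equilibrium condition gives
\begin{equation}\label{eq:forge}
c\,\E s_i\leqslant\E_{\mathbb P}G_i-\E_{\mathbb P_i}G_i .
\end{equation}

\paragraph{Part 1.} Here $G_i\in[0,3B]$. We have $\KL(\cD_\theta\|\cD_0)\leqslant\gamma^2$, so the chain rule and Pinsker's inequality give $\TV(\mathbb P,\mathbb P_i)\leqslant\gamma\sqrt{\E s_i/2}$. We also have $\TV(\cD_\theta,\cD_0)=\gamma/2$, so coupling the draws one at a time gives $\TV(\mathbb P,\mathbb P_i)\leqslant\gamma\,\E s_i/2$. Hence
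\begin{equation}\label{eq:three}
c\,\E s_i\leqslant3B\min\big\{1,\ \gamma\sqrt{\E s_i/2},\ \gamma\,\E s_i/2\big\}.
\end{equation}
Take $\gamma=\frac15\min\{1,\sqrt{H/(n\bar s)}\}$. We show that $\E s_i\leqslant3\bar s$, according to the term that attains the minimum defining $\bar s$.
\begin{itemize}[leftmargin=15pt,itemsep=0pt]
\item If $\bar s=s$, this is trivial. If $\bar s=B/c$, it is the first bound in \eqref{eq:three}.
\item If $\bar s=(B/c)\sqrt{H/n}$, the second bound gives $\E s_i\leqslant\frac92(B\gamma/c)^2\leqslant\frac9{50}\bar s$.
\item If $\bar s=(B/c)^2H/n$, then $\gamma\leqslant c/(5B)$, and the third bound forces $\E s_i=0$.
\end{itemize}
Thus $\E K\leqslant3n\bar s\leqslant\frac{25}6n\bar s\leqslant H/(6\gamma^2)$, and \eqref{eq:assouad} proves Part~1.

\paragraph{Part 2.} Take $\gamma=5\epsilon$. The risk is less than $\gamma/4$, so \eqref{eq:assouad} gives $\E K>ns/(150C^2)$. Here $\sum_iG_i\leqslant2nB$. Summing \eqref{eq:forge} gives $c\,\E K\leqslant2nB$, which proves the claim if $n\leqslant H$.

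Suppose $n>H$. The density of $\mathbb P_i$ with respect to $\mathbb P$ is $e^{-\lambda_i}$, where $\lambda_i=\sum\ln(1+\gamma\theta_xy)$ and the sum is over agent $i$'s points. So \eqref{eq:forge} gives $c\,\E s_i\leqslant\E[G_i(1-e^{-\lambda_i})]\leqslant\E[G_i\lambda_i]$. Moreover, $\lambda_i\leqslant s\gamma^2+\gamma Z_i$, where $Z_i:=\sum(\theta_xy-\gamma)$. Hoeffding's lemma and optional stopping give $\E e^{tZ_i}\leqslant e^{t^2s/2}$ for all $t>0$. Hence $\E\max\{0,Z_1,\dots,Z_n\}\leqslant\sqrt{2s\ln(n+1)}$. Summing over the agents,
\[
\frac{cns}{150C^2}<c\,\E K\leqslant2nB\big(s\gamma^2+\gamma\sqrt{2s\ln(n+1)}\big)=O\Big(C^2nB\sqrt{H\ln(n+1)/n}\Big),
\]
where the last step uses $s\gamma^2=25C^2H/n$ and $H<n$. Rearranging proves Part~2. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}
The risk never exceeds $1$. Let $\alpha:=\min\{s,\xi^{-1},\xi^{-1}\sqrt{H/n}\}\geqslant\bar s$, and run \pad{} with first level $j_0=\lceil\alpha\rceil$. We bound the two terms of \eqref{eq:general}. By \eqref{eq:erm} and $m\geqslant n/2$, we have $\cR(mj_0)\leqslant\sqrt{H/(n\bar s)}$. Also,
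\[
\tau(j_0)=O(\Lambda^{5/2})\,\xi\sqrt{j_0}\,\max\{1,\sqrt{H/n}\}.
\]
If $\alpha\geqslant1$, then $j_0\leqslant2\alpha$ and $\xi\alpha\leqslant\min\{1,\sqrt{H/n}\}$, so $\tau(j_0)=O(\Lambda^{5/2})\sqrt{H/(n\alpha)}$. If $\alpha<1$, then $j_0=1$ and $H<n$, so $\tau(j_0)=O(\Lambda^{5/2})\,\xi$. Both $\sqrt{H/(n\alpha)}$ and $\xi$ are at most $\sqrt{H/(n\bar s)}$. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}
\emph{Step 1: the lottery is stable.} A distribution $q\propto\exp(\eta Mq)$ exists by Brouwer's theorem. Let $q$ and $q'$ be such distributions for antisymmetric matrices $M$ and $M'$. Pinsker's inequality, applied in both directions, and the antisymmetry of $M$ give
\[
\|q-q'\|_1^2\leqslant\langle q-q',\ln q-\ln q'\rangle=\eta\langle q-q',Mq-M'q'\rangle=\eta\langle q-q',(M-M')q'\rangle .
\]
Taking $M'=M$ shows that $q$ is unique. If one agent changes its report, the entries of $M-M'$ lie in $[-2,2]$. Then $\|q-q'\|_1\leqslant2\eta$, that is, $\TV(q,q')\leqslant\eta$.

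\emph{Step 2: the total score is small.} Write $\ln q(w)=\eta(Mq)(w)-\kappa$. Average this over $w\sim q$. Since $q^\top Mq=0$, the constant $\kappa$ is the entropy of $q$, so $\kappa\leqslant H$. As $\ln q(w)\leqslant0$, it follows that $(Mq)(w)\leqslant H/\eta$ for every $w$. Taking $w=\wopt$ gives $\sum_i\E S_i\leqslant H/\eta$.

\emph{Step 3: honest comparisons.} Let $\phi_j(x)$ be the expected sign of a sum of $j$ independent $\pm1$ variables of mean $x$, with $\operatorname{sign}(0)=0$. This function is odd and non-decreasing. We claim that
\begin{equation}\label{eq:majority}
\phi_j(x)\geqslant\tfrac12\min\{1,\sqrt j\,x\}\qquad\text{for }0\leqslant x\leqslant1 .
\end{equation}
Deleting a random summand shows that $\phi_{2l+2}=\phi_{2l+1}$. So, for $j\in\{2l+1,2l+2\}$ and $0\leqslant x\leqslant1/\sqrt j$,
\[
\phi_j'(x)=(2l+1)\binom{2l}l4^{-l}(1-x^2)^l\geqslant\sqrt{l+1}\,(1-lx^2),
\]
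where we used $\binom{2l}l4^{-l}\geqslant1/(2\sqrt l)$ for $l\geqslant1$. Integrating gives $\phi_j(x)\geqslant\frac56\sqrt{j/2}\,x\geqslant\frac12\sqrt j\,x$ on this range. Monotonicity then gives \eqref{eq:majority}.

Consider the following deviation of agent $i$. It draws $j$ samples. For each unordered pair $\{w,w'\}$ and each sample $z$, it rounds $\ell(w',z)-\ell(w,z)$ to $\pm1$ at random, preserving the mean. It sets $M_i'(w,w')=-M_i'(w',w)$ to the sign of the sum. Then $\E[M_i'(w,w')\mid\cD]=\phi_j(L(w')-L(w))$.

\emph{Step 4: the equilibrium condition.} Generate the equilibrium play, including $\bar w$, and generate $M_i'$ independently of it given $\cD$. For fixed reports and fixed $\cD$, agent $i$'s valuation plus transfer is a function of the model with range at most $3B$. By Step~1, evaluating the deviation at the equilibrium model $\bar w$, in place of the model that the deviation induces, changes its expected payoff by at most $3B\eta$. At $\bar w$, the valuation and the other agents' scores are the same as in equilibrium. The deviation costs at most $cj$, and the equilibrium cost is non-negative. Hence
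\[
\frac B2\,\E S_i\geqslant\frac B2\,\E\phi_j(\Delta(\bar w))-3B\eta-cj .
\]
Averaging over $i$ and using Step~2,
\[
\E\phi_j(\Delta(\bar w))\leqslant\frac H{\eta n}+6\eta+\frac{2cj}B\leqslant5\sqrt{\frac Hn}+\frac{2cj}B .
\]
With \eqref{eq:majority}, this is the first claim. For the second, take $j=s$. Since $B\geqslant B^*$, the bound in the first claim is at most $14\sqrt{H/n}$. Markov's inequality at the threshold $140\sqrt{H/n}\leqslant1$ completes the proof. \qed

\end{document}
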